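# A Short Proof of the Do-Calculus for Macro Causal Effects in C-DMGs over DMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-directed mixed graphs (C-DMGs) describe a causal system through relations between groups of variables. Ferreira and Assaad proved that when the underlying graph is a directed mixed graph (DMG), possibly cyclic, the do-calculus is sound and complete for macro causal effects, whatever the cluster sizes. Their proof treats the two directions separately, and relies on a maximal compatible graph, its strongly connected components, and four auxiliary properties. In this paper, we obtain both directions from one observation: the rules of the do-calculus pull back along graph homomorphisms. Applied to the map sending each variable to its cluster, this gives soundness. Applied to a map sending each cluster to one of its variables, it gives completeness. The same two maps also show that a macro causal effect which can be derived in each compatible DMG, possibly in a different way in each, can be derived in the C-DMG itself.

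## 1 Introduction

Predicting the effect of an intervention from observational data requires assumptions, which are commonly recorded in a graph. For acyclic directed mixed graphs (ADMGs), the do-calculus [Pearl, 1995] turns these assumptions into equalities between distributions. Systems with feedback call for a wider class of models. Forré and Mooij [2020] introduced input/output structural causal models (ioSCMs), whose graphs are directed mixed graphs (DMGs), and proved that the do-calculus holds for them once d-separation is replaced by σ-separation [Forré and Mooij, 2017].

In practice, one may only know how groups of variables are related, and ask for the effect of whole groups on whole groups, called a macro causal effect. Anand et al. [2023] and Tikka et al. [2023] studied this question for acyclic cluster graphs. Ferreira and Assaad [2025a] and Yvernes et al. [2025] allowed cycles between clusters while keeping the underlying graph acyclic. Ferreira and Assaad [2025b, Theorems 3 and 4] then allowed cycles at both levels, and proved the theorem that concerns us here: a rule of the do-calculus applies in a C-DMG exactly when it applies in every compatible DMG.

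Their proof has three parts. Soundness of σ-separation is checked for each way in which a walk can be blocked. Completeness is obtained by building the maximal compatible DMG and computing its strongly connected components. Finally, four auxiliary properties carry these two results over to the graphs on which the rules are read. This last part takes some care, because forming the maximal DMG does not commute with adding intervention vertices.

We show that the maximal DMG, the computation of components and the four properties can all be dropped, because completeness is itself an instance of soundness. The soundness argument only needs a map that sends edges to edges, and such maps exist in both directions between the C-DMG and a suitable compatible DMG. Our contributions are the following:

- We prove that σ-separation and the rules of the do-calculus pull back along any graph homomorphism.
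- We deduce the theorem of Ferreira and Assaad [2025b] in full by applying this statement twice. The only result we import is the do-calculus for ioSCMs, on which the original proof also rests.
- We extend completeness from single rules to entire derivations, which removes the first limitation listed in their conclusion.

Several ingredients have precedents. Projecting a walk onto clusters is due to Anand et al. [2023], and was done for σ-separation by Wahl et al. [2024, Lemmas 2 and 3]. Lifting a walk to representatives of the clusters occurs in the proof of Theorem 2 of Ferreira and Assaad [2025b]. Adding one edge per cluster edge to a compatible graph resembles the canonical compatible graph of Yvernes et al. [2025]. Homomorphisms and retractions are classical [Hell and Nešetřil, 2004]. Otsuka and Saigo [2022] use homomorphisms to describe causal abstraction, and Englberger and Dhami [2025] prove soundness for acyclic abstractions by means of functors. What we add is the treatment of projecting and lifting as one operation, performed directly on the rules.

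Section 2 fixes the definitions, Section 3 states the results, and Section 4 discusses their limits. The proofs are collected in the appendix.

## 2 Preliminaries

A *graph* has finitely many vertices, joined by directed edges $\to$ and bidirected edges $\leftrightarrow$. Cycles and self-loops are allowed. A *walk* is a sequence of vertices, possibly with repetitions, together with an edge between each two consecutive ones. An inner position of a walk is a *collider* if both adjacent edges have an arrowhead there. We write $\mathcal G-\mathbb Z$ for $\mathcal G$ with the vertices of $\mathbb Z$ deleted.

**Definition 1** (ioSCM and its DMG [Forré and Mooij, 2020]). An ioSCM has observed variables, input variables held at fixed values, and independent latent variables. They are the vertices of a directed graph without self-loops, in which inputs and latents have no parents and each observed variable has an input or latent parent. A *loop* is a set of observed variables that induces a strongly connected subgraph. Each loop has a mechanism computing its values from those of its outside parents. The mechanisms are compatible: values that satisfy the equation of a loop satisfy the equations of its sub-loops.

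The model is evaluated one strongly connected component at a time. The intervention $do(z)$ removes the edges into $\mathbb Z$, discards the mechanisms of the loops meeting $\mathbb Z$, and sets $\mathbb Z$ to $z$.

The *DMG* of the model consists of the observed and input variables, the directed edges among them, and an edge $U\leftrightarrow V$ for any two distinct variables with a common latent parent.

**Definition 2** (C-DMG over DMGs [Ferreira and Assaad, 2025b]). Let $\mathcal G$ be a DMG and $\mathbb C$ a partition of its vertices into clusters. The C-DMG $\mathcal G^c$ has vertex set $\mathbb C$. It has the edge $C\to C'$ (resp. $C\leftrightarrow C'$) exactly when $\mathcal G$ has an edge $V\to V'$ (resp. $V\leftrightarrow V'$) with $V\in C$ and $V'\in C'$. Any DMG that yields $\mathcal G^c$ in this way is *compatible* with $\mathcal G^c$.

We write $\mathrm{Cl}(V)$ for the cluster of $V$. For a set of clusters $\mathbb C_{\mathbb X}$, we write $\mathbb X=\mathrm{Cl}^{-1}(\mathbb C_{\mathbb X})$ for its union. A value of a cluster is a tuple of values of its members, so the *macro causal effect* of $\mathbb C_{\mathbb X}$ on $\mathbb C_{\mathbb Y}$ is $\Pr(y\mid do(x))$.

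**Definition 3** (σ-separation [Forré and Mooij, 2020]). A walk is *σ-active* given $\mathbb S$ if its endpoints are outside $\mathbb S$ and

1. each of its colliders is in $\mathbb S$;
2. for each of its edges $U\to V$ with $U\in\mathbb S$, traversed in either direction, the graph contains a directed walk from $V$ to $U$.

For disjoint sets $\mathbb A,\mathbb B,\mathbb S$, we write $(\mathbb A\perp_\sigma\mathbb B\mid\mathbb S)_{\mathcal G}$ if no walk from $\mathbb A$ to $\mathbb B$ is σ-active given $\mathbb S$.

Condition 2 is usually spelled out as three cases: left chain, right chain and fork. Each case says that a non-collider in $\mathbb S$ may only point, along the walk, into its own strongly connected component. This is condition 2, because the ends of an edge $U\to V$ share a component exactly when there is a directed walk from $V$ to $U$.

**Definition 4** (Rules of the do-calculus). Let $\mathbb X,\mathbb Y,\mathbb Z,\mathbb W$ be disjoint sets of vertices of a graph $\mathcal G$. Form $\widehat{\mathcal G}_{\overline{\mathbb Z}}$ by adding a vertex $I_V$ and an edge $I_V\to V$ for each vertex $V$, and then deleting all edges with an arrowhead in $\mathbb Z$. Put $\mathbb I_{\mathbb X}=\{I_V:V\in\mathbb X\}$. Rule $k$ *applies* in $\mathcal G$ to $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$ if its condition below holds in $\widehat{\mathcal G}_{\overline{\mathbb Z}}$.

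$$
\begin{array}{lll}
&\text{Condition}&\text{Equality}\\
\text{Rule 1:}&\mathbb Y\perp_\sigma\mathbb X\mid\mathbb W\cup\mathbb Z&\Pr(y\mid do(z),x,w)=\Pr(y\mid do(z),w)\\
\text{Rule 2:}&\mathbb Y\perp_\sigma\mathbb I_{\mathbb X}\mid\mathbb X\cup\mathbb W\cup\mathbb Z&\Pr(y\mid do(z),do(x),w)=\Pr(y\mid do(z),x,w)\\
\text{Rule 3:}&\mathbb Y\perp_\sigma\mathbb I_{\mathbb X}\mid\mathbb W\cup\mathbb Z&\Pr(y\mid do(z),do(x),w)=\Pr(y\mid do(z),w)
\end{array}
$$

These are the rules of Ferreira and Assaad [2025b]. The following special case of the do-calculus for ioSCMs involves no clusters, and is the only result we use without proof.

**Fact** [Forré and Mooij, 2020, Theorem 7.2]. *Let $\mathcal M$ be an ioSCM without input variables. If a rule applies to $(\mathbb X,\mathbb Y,\emptyset,\mathbb W)$ in the DMG of $\mathcal M$, then its equality holds in $\mathcal M$.*

Equalities between conditional distributions are read as in that reference. For discrete variables, they hold wherever the conditioning events have positive probability.

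## 3 Identification of Macro Causal Effects through Homomorphisms

We first show that σ-separation pulls back along homomorphisms, and exhibit the two homomorphisms that we need. We then pass to the rules of the do-calculus, which gives the main theorem, and finally to entire derivations.

### 3.1 The σ-separation under homomorphisms

**Definition 5** (Homomorphism). A homomorphism $f:\mathcal G\to\mathcal H$ is a map from the vertices of $\mathcal G$ to those of $\mathcal H$ with the following property. For each edge $U\to V$ (resp. $U\leftrightarrow V$) of $\mathcal G$, either $f(U)=f(V)$, or $f(U)\to f(V)$ (resp. $f(U)\leftrightarrow f(V)$) is an edge of $\mathcal H$.

The map need not be injective or surjective. A σ-active walk only requires certain edges to be present, never that an edge be absent, which is the reason for the next theorem.

**Theorem 1** (Pulling back σ-separation). *Let $f:\mathcal G\to\mathcal H$ be a homomorphism. If $(\mathbb A\perp_\sigma\mathbb B\mid\mathbb S)_{\mathcal H}$, then $\big(f^{-1}(\mathbb A)\perp_\sigma f^{-1}(\mathbb B)\mid f^{-1}(\mathbb S)\big)_{\mathcal G}$.*

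By Definition 2, $\mathrm{Cl}:\mathcal G\to\mathcal G^c$ is a homomorphism for every compatible $\mathcal G$. To obtain one in the other direction, we draw a copy of the C-DMG inside a compatible DMG.

**Definition 6** (Representative DMG). Take any DMG $\mathcal G$ compatible with $\mathcal G^c$. In each cluster $C$ choose a variable $r(C)$, which is not an input if that is possible. For each edge $C\to C'$ (resp. $C\leftrightarrow C'$) of $\mathcal G^c$ with $C\ne C'$, add to $\mathcal G$ the edge $r(C)\to r(C')$ (resp. $r(C)\leftrightarrow r(C')$). We call the result a representative DMG and denote it by $\mathcal G^r$.

By construction, $r:\mathcal G^c\to\mathcal G^r$ is a homomorphism and $\mathrm{Cl}(r(C))=C$ for every cluster $C$.

**Example 1.** Let $\mathcal G$ consist of $X_1\to W_1\to Y_1$ and $Y_2\to W_2$, with clusters $C_X=\{X_1\}$, $C_W=\{W_1,W_2\}$ and $C_Y=\{Y_1,Y_2\}$. Its C-DMG is $C_X\to C_W\rightleftarrows C_Y$. With representatives $X_1,W_1,Y_1$, the graph $\mathcal G^r$ is $\mathcal G$ plus the single edge $Y_1\to W_1$.

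### 3.2 The do-calculus under homomorphisms

A homomorphism extends to the graphs on which the rules are read, so Theorem 1 covers the three rules at once.

**Theorem 2** (Pulling back the rules). *Let $f:\mathcal G\to\mathcal H$ be a homomorphism. If a rule applies in $\mathcal H$ to $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$, then it applies in $\mathcal G$ to $\big(f^{-1}(\mathbb X),f^{-1}(\mathbb Y),f^{-1}(\mathbb Z),f^{-1}(\mathbb W)\big)$.*

Taking $f=\mathrm{Cl}$ and $f=r$ gives the two halves of the main theorem, which we number as in Ferreira and Assaad [2025b]. In both, $\mathcal G^c$ is an arbitrary C-DMG over DMGs and $\mathbb C_{\mathbb X},\mathbb C_{\mathbb Y},\mathbb C_{\mathbb Z},\mathbb C_{\mathbb W}$ are disjoint sets of clusters.

**Theorem 3** (Soundness). *If a rule applies in $\mathcal G^c$ to $(\mathbb C_{\mathbb X},\mathbb C_{\mathbb Y},\mathbb C_{\mathbb Z},\mathbb C_{\mathbb W})$, then it applies to $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$ in every compatible DMG, and its equality holds in every ioSCM inducing such a DMG.*

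**Example 2.** In the C-DMG of Example 1, any walk from $I_{C_X}$ to $C_Y$ uses the edge $C_X\to C_W$, which lies on no directed cycle. No such walk is σ-active given $C_X$. Rule 2 therefore gives $\Pr(y\mid do(x))=\Pr(y\mid x)$ in every compatible model.

**Theorem 4** (Completeness). *Every representative DMG $\mathcal G^r$ is a DMG compatible with $\mathcal G^c$. If a rule does not apply in $\mathcal G^c$ to $(\mathbb C_{\mathbb X},\mathbb C_{\mathbb Y},\mathbb C_{\mathbb Z},\mathbb C_{\mathbb W})$, then it does not apply in $\mathcal G^r$ to $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$.*

**Example 3.** In Example 1, the walk $C_X\to C_W\to C_Y$ is σ-active given $C_W$, so Rule 1 cannot remove $x$ from $\Pr(y\mid x,w)$ in the C-DMG. The rule does apply in $\mathcal G$. It fails in $\mathcal G^r$, where the added edge makes $X_1\to W_1\to Y_1$ σ-active given $\{W_1,W_2\}$.

One graph thus witnesses all failures simultaneously, and it can be reached from any compatible DMG by adding at most one edge per edge of $\mathcal G^c$. Soundness and completeness of σ-separation [Ferreira and Assaad, 2025b, Theorems 1 and 2] follow in the same way, by applying Theorem 1 to $\mathrm{Cl}$ and to $r$.

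### 3.3 Derivability: a characterization by one graph

Theorem 4 concerns one rule at a time. As Ferreira and Assaad [2025b] point out, it leaves open that each compatible DMG identifies the effect by its own sequence of rules while no sequence works in the C-DMG. Such sequences might even split the clusters. We now exclude this possibility. This subsection is not needed for the main theorem.

**Definition 7** (Derivable effect). An *expression* is built by products, quotients and summation over values from terms $\Pr(a\mid do(b),s)$, where $\mathbb A,\mathbb B,\mathbb S$ are disjoint sets of vertices. A *derivation* in a graph is a finite sequence of expressions in which each step either

1. replaces one side of the equality of a rule that applies in the graph by the other side, or
2. uses an identity of probability, that is, one valid for all nonempty finite domains and all families of positive distributions $\Pr(\cdot\mid do(b))$, such as marginalization or the chain rule.

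An effect is *derivable* if some derivation leads from it to an expression without interventions.

**Theorem 5** (Completeness for derivations). *For a macro causal effect, the following are equivalent:*

1. *it is derivable in $\mathcal G^c$;*
2. *it is derivable in each compatible DMG;*
3. *it is derivable in a given representative DMG $\mathcal G^r$.*

The step from 1 to 2 is the familiar replacement of a cluster by its members [Tikka et al., 2023]. The step from 3 to 1 is the same replacement, made along $r$.

## 4 Conclusion

We have derived the soundness and completeness of the do-calculus in C-DMGs over DMGs from one statement about homomorphisms, and have extended completeness to derivations.

Two limitations remain. First, as in the original theorem, completeness is relative to the do-calculus in DMGs. We do not prove that an effect which is not derivable is not identifiable, and we do not revisit the SC-hedge criterion of Ferreira and Assaad [2025b]. Second, $\mathcal G^r$ contains a copy of each cycle between clusters. The completeness argument therefore does not extend to cyclic C-DMGs over ADMGs, where cluster sizes matter [Ferreira and Assaad, 2025a; Yvernes et al., 2025].

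## References

T. V. Anand, A. H. Ribeiro, J. Tian, and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

M. Englberger and D. S. Dhami. Causal abstractions, categorically unified. arXiv:2510.05033, 2025.

S. Ferreira and C. K. Assaad. Identifying macro causal effects in a C-DMG over ADMGs. *Transactions on Machine Learning Research*, 2025a. arXiv:2504.01551.

S. Ferreira and C. K. Assaad. Identifying macro causal effects in C-DMGs over DMGs. *NeurIPS*, 2025b. arXiv:2506.19650.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

P. Forré and J. M. Mooij. Causal calculus in the presence of cycles, latent confounders and selection bias. *Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence*, PMLR 115, 2020. arXiv:1901.00433.

P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

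J. Otsuka and H. Saigo. On the equivalence of causal models: A category-theoretic approach. *Conference on Causal Learning and Reasoning*, 2022.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–688, 1995.

S. Tikka, J. Helske, and J. Karvanen. Clustering and structural robustness in causal diagrams. *Journal of Machine Learning Research*, 24, 2023.

J. Wahl, U. Ninad, and J. Runge. Foundations of causal discovery on groups of variables. *Journal of Causal Inference*, 12, 2024. arXiv:2306.07047.

C. Yvernes, E. Devijver, A. H. Ribeiro, M. Clausel, and E. Gaussier. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. *NeurIPS*, 2025. arXiv:2511.01396.

## A Appendix

### A.1 Additional remarks on ioSCMs

The two remarks below are routine, involve no clusters, and are implicit in the original proof. They only serve to pass between graphs and models.

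**Remark 1** (Fixing variables). Let $\mathcal M$ be an ioSCM with DMG $\mathcal G$. Delete $\mathbb Z$, and substitute $z$ into the mechanisms of the loops that avoid $\mathbb Z$. Regard each remaining input as an observed variable with a constant mechanism, and give every observed variable a private latent parent that it ignores. Compatibility of the mechanisms is inherited, so this is an ioSCM $\mathcal M_z$ without inputs, with DMG $\mathcal G-\mathbb Z$. With or without a further intervention, it computes the same values as $\mathcal M$ under $do(z)$.

**Remark 2** (Realizing a graph). Any graph on $n$ vertices without self-loops is the DMG of an ioSCM, and any vertices that receive no arrowhead may be declared inputs. Indeed, take one Gaussian latent for each non-input vertex and one for each bidirected edge. Set each non-input $V$ equal to $\frac1n\sum_{U\to V}U$ plus the sum of its latent parents. On any loop these equations form a contraction in the maximum norm. Their unique solution serves as the mechanism of the loop, and uniqueness gives compatibility.

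### A.2 Proof of Theorem 1

Suppose that $\pi=\langle V_1,\dots,V_n\rangle$ is a walk from $f^{-1}(\mathbb A)$ to $f^{-1}(\mathbb B)$ that is σ-active given $f^{-1}(\mathbb S)$. Apply $f$ to it, contracting each edge whose two ends have the same image. This gives a walk $f(\pi)$ in $\mathcal H$ from $\mathbb A$ to $\mathbb B$, with endpoints outside $\mathbb S$. We check that it satisfies both conditions of Definition 3, which contradicts the hypothesis.

1. A collider of $f(\pi)$ is the common image of a stretch $V_i,\dots,V_j$ of $\pi$ that receives an arrowhead from both sides. Take the last $V_k$ in the stretch that receives an arrowhead from the left. The next edge also has an arrowhead at $V_k$: by assumption if $k=j$, and because it has none at $V_{k+1}$ if $k<j$. So $V_k$ is a collider of $\pi$, and $f(V_k)\in\mathbb S$.

2. A directed edge of $f(\pi)$ with tail in $\mathbb S$ is the image of an edge $U\to V$ of $\pi$ with $U\in f^{-1}(\mathbb S)$. So $\mathcal G$ has a directed walk from $V$ to $U$, and its image is a directed walk from $f(V)$ to $f(U)$. ∎

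### A.3 Proof of Theorem 2

Write primes for preimages under $f$, and extend $f$ by $f(I_V)=I_{f(V)}$. Each added edge $I_V\to V$ is sent to the added edge $I_{f(V)}\to f(V)$, and an edge with no arrowhead in $\mathbb Z'$ is contracted or sent to an edge with no arrowhead in $\mathbb Z$. Hence $f$ is a homomorphism from $\widehat{\mathcal G}_{\overline{\mathbb Z'}}$ to $\widehat{\mathcal H}_{\overline{\mathbb Z}}$.

The preimage of $\mathbb I_{\mathbb X}$ is $\mathbb I_{\mathbb X'}$, and preimages preserve unions and disjointness. So Theorem 1 turns the condition of each rule for $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$ into its condition for $(\mathbb X',\mathbb Y',\mathbb Z',\mathbb W')$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal G$ be compatible with $\mathcal G^c$. By Theorem 2 for $\mathrm{Cl}:\mathcal G\to\mathcal G^c$, the rule applies in $\mathcal G$ to $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$.

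Now let $\mathcal M$ induce $\mathcal G$. By Theorem 2 for the inclusion of $\mathcal G-\mathbb Z$ in $\mathcal G$, the rule applies in $\mathcal G-\mathbb Z$ to $(\mathbb X,\mathbb Y,\emptyset,\mathbb W)$. The Fact gives its equality in the model $\mathcal M_z$ of Remark 1, and this is the required equality in $\mathcal M$. ∎

### A.5 Proof of Theorem 4

Definition 6 adds no self-loop. It adds no arrowhead at an input either, since a cluster that receives an arrowhead contains a non-input. So $\mathcal G^r$ is a DMG by Remark 2. It is compatible with $\mathcal G^c$ because it contains a compatible DMG and each added edge corresponds to an edge already in $\mathcal G^c$.

Suppose that a rule applies in $\mathcal G^r$ to $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$. Since $r(C)\in C$, the preimages of these sets under $r$ are $\mathbb C_{\mathbb X},\mathbb C_{\mathbb Y},\mathbb C_{\mathbb Z},\mathbb C_{\mathbb W}$. By Theorem 2 for $r:\mathcal G^c\to\mathcal G^r$, the rule applies to them in $\mathcal G^c$. ∎

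### A.6 Proof of Theorem 5

Let $f:\mathcal G\to\mathcal H$ be a homomorphism. In a derivation in $\mathcal H$, replace each variable $V$ by the tuple of variables $f^{-1}(V)$, where the empty tuple has exactly one value.

By Theorem 2, each use of a rule in $\mathcal H$ becomes a use of that rule in $\mathcal G$. Each identity of probability remains one, because it holds for all nonempty finite domains, and so in particular when $V$ ranges over the values of its tuple. Expressions without interventions remain without interventions. Hence, if the effect of $\mathbb A$ on $\mathbb B$ is derivable in $\mathcal H$, then the effect of $f^{-1}(\mathbb A)$ on $f^{-1}(\mathbb B)$ is derivable in $\mathcal G$.

Taking $f=\mathrm{Cl}$ shows that 1 implies 2. Since $\mathcal G^r$ is compatible, 2 implies 3. Taking $f=r$ shows that 3 implies 1. ∎
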